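# Deterministic Policy Gradient: Sharp Noise Thresholds for Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic policy gradient (DPG) is known to approach stationary policies, and Xiong et al. [2022] asked whether it also finds globally optimal ones. In this paper, we determine how much Gaussian noise this requires, for arbitrary measurable dynamics and bounded rewards and with no concavity assumption. We study the natural (state-wise) DPG update with an exact critic, a stepsize set by the smoothness of the Q-function, and actions in a Euclidean ball of radius $D$. Each action is added to exploration noise of scale $\sigma$ and to a state coordinate carrying noise of scale $\tau\ge0$, which the actor can see. The case $\tau=0$ covers every continuous-action MDP with bounded rewards. Returns include the noise.

For effective horizon $H\ge2$, we show that the worst-case normalized suboptimality of the limit is, up to universal constants,
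$$\min\Big\{1,\ \frac{D^3\sqrt H}{(D+\sigma)^2(D+\min\{\sigma,\tau\})}\Big\}.$$
The critical exploration level at $\tau=0$ is therefore $DH^{1/4}$. Against policies that use a fixed fraction of the action range, between one half and one, and for fixed action dimension, the threshold becomes $(1+\tau^2/D^2)\log(1+\sigma^2/(D^2+\tau^2))\asymp\log H$. As an application, this DPG update with suitably scaled noise attains the noise-free optimal value of bounded Lipschitz control-affine systems with state rewards, as the time step vanishes.

## 1 INTRODUCTION

Policy gradient (PG) methods are a standard approach to reinforcement learning (RL) with continuous actions. Among them, the deterministic policy gradient (DPG) method [Silver et al., 2014] and its deep variant [Lillicrap et al., 2016] move the action at each state along the action gradient of the Q-function, and explore by adding Gaussian noise to that action. Xiong et al. [2022] gave a finite-sample analysis of DPG, including its noisy version, with stationarity up to a system error as the target. They left open whether DPG converges to a **globally optimal** policy, as stochastic PG and natural PG do with finite actions [Agarwal et al., 2021].

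The finite-action theory does not carry over, for three reasons.

(a) It uses the fact that the one-step objective is linear in the action probabilities. The one-step objective of DPG is $a\mapsto Q^\mu(s,a)$, which may have many local maxima.

(b) Assuming this function to be concave excludes the choices that make control hard, such as passing an obstacle on the left or on the right.

(c) Gaussian noise smooths the Q-function, but the direct estimate is too weak. With action radius $D$, noise scale $\sigma$ and horizon $H=1/(1-\gamma)$, bounding the Hessian at every step gives a normalized gap of order $HD^2/\sigma^2$. This is small only when $\sigma\gg D\sqrt H$. At that level, Pinsker's inequality shows that all policies have nearly the same normalized return.

This paper finds the noise level at which DPG becomes globally convergent. It lies far below the level at which actions stop mattering.

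### 1.1 MAIN CONTRIBUTION

We prove matching upper and lower bounds for the natural DPG update (Algorithm 1), with an exact critic and stepsize $\sigma^2/H$. The lower bounds also cover all smaller stepsizes. The model has exploration noise of scale $\sigma$, drawn after the actor has acted, and optional **visible** noise of scale $\tau$, drawn before. Rewards and transitions are arbitrary functions of the perturbed action, and all policies are evaluated under the same noise.

Against the optimal policy, we identify the worst-case suboptimality up to universal constants, in every action dimension (Theorems 1 and 2). Against policies that stay a fixed margin inside the action ball, we identify the threshold in terms of a single quantity $\mathcal E$, up to factors depending on the margin and the action dimension (Theorem 3). As $H\to\infty$, the critical values of $\sigma/D$ are as follows.

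| Visible noise | Against the optimal policy | Against policies with a margin |
|---|---|---|
| $\tau=kD$, with $k\ge0$ fixed | $\Theta\big(H^{1/4}/\sqrt{1+k}\big)$ | $H^{\Theta(1/(1+k^2))}$ |
| $\tau\ge\sigma$ | $\Theta(H^{1/6})$ | $\Theta(\sqrt{\log H})$ |

These results have three implications.

(a) Well above the threshold, DPG succeeds from every initialization. Well below it, DPG can collect a vanishing fraction of the available reward from an open set of initializations.

(b) Noise that the actor can see is more useful than noise that it cannot. With a margin, it reduces the requirement from polynomial to polylogarithmic in $H$.

(c) The required noise exceeds the action radius, but it averages out at high control frequency. This lets DPG solve noise-free nonlinear control-affine problems in the limit of small time steps (Corollary 1).

We also give a finite-sample upper bound for parameterized actors, up to an approximation error and under a coverage condition (Theorem 4).

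Our analysis has three main ingredients. The first is a dimension-free anti-concentration inequality, which shows that the curvature of the Q-function rarely dominates its slope. The second charges the remaining curvature to the variance of the value function along a trajectory. The third is a Bernstein–Markov argument showing that a small action margin pays for almost all curvature. A Chebyshev construction shows that the resulting rate has the right form.

### 1.2 RELATED WORK

**Convergence of DPG:** Kumar et al. [2020] and Xiong et al. [2022] bound the gradient norm. Montenegro et al. [2024] obtain global guarantees for Gaussian exploration by assuming weak gradient domination. Local optima of deterministic actors are studied by Chen and Agazzi [2021] and Jain et al. [2024]. Bolland et al. [2023] and Wang et al. [2024] interpret exploration as smoothing. Here gradient domination is derived from the noise itself.

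**Global convergence with continuous actions:** Existing guarantees use linear-quadratic structure [Fazel et al., 2018], a one-step objective without bad stationary points [Bhandari and Russo, 2019], or enough regularization to make that objective concave [Ju and Lan, 2022, Han et al., 2024]. Continuous-time results include Reisinger et al. [2022] and Zhou and Lu [2023], the latter under strong concavity of the Hamiltonian in the control. To our knowledge, no earlier work identifies the noise needed for general dynamics and rewards.

**Techniques from earlier work:** We use the performance difference lemma [Kakade and Langford, 2002], a total variance argument in the spirit of Azar et al. [2013], and state-wise monotone improvement as in Ju and Lan [2022]. The Gaussian tools are hypercontractivity [Nelson, 1973] and the Bernstein–Markov inequalities of Freud [1971] and Eskenazis and Ivanisvili [2020]. Rotating a pair of Gaussian vectors is an idea of Maurey and Pisier [Pisier, 1986]. Kane [2013] used it to compare a polynomial with its gradient, and Lemma 5 is a weighted estimate of that kind.

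## 2 PRELIMINARY

### 2.1 PROBLEM SETUP

We consider a discounted Markov decision process (MDP) with states $s=(x,z)\in\mathbb R^m\times\mathcal Z$, where $\mathcal Z$ is a Borel space. The action set is $\mathcal A=\{a\in\mathbb R^m:\|a\|\le D\}$. Starting from $(\bar x_0,z_0)\sim p_0$, the system evolves as
$$x_t=\bar x_t+\tau\zeta_t,\qquad y_t=x_t+a_t+\sigma\xi_t,\qquad(\bar x_{t+1},z_{t+1})\sim P(\cdot\,|\,y_t,z_t).\tag{1}$$
Here $\sigma>0$, $\tau\ge0$, and $\zeta_t,\xi_t$ are independent $\mathcal N(0,I_m)$ vectors. The agent observes $s_t=(x_t,z_t)$, chooses $a_t\in\mathcal A$, and receives $r(y_t,z_t)\in[0,1]$. Beyond this, $P$ and $r$ are only assumed to be measurable. The model covers the following cases.

- If $\tau=0$ and $\bar x_t\equiv0$, it is an **arbitrary** MDP on $\mathcal Z$ under Gaussian exploration. The executed action is $y_t$, and any clipping can be included in $P$ and $r$.
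- If $x$ is a velocity and $a$ is an impulse, then $P$ describes the remaining physics and $\tau$ is process noise. Contacts and unactuated coordinates are allowed.
- If $\tau>0$ and $\bar x_t\equiv0$, it is an arbitrary MDP in which part of the exploration noise is drawn first and given to the actor as an input.

Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. For a possibly history-dependent policy $\pi$, define
$$J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tr(y_t,z_t),\qquad \nu_\pi=\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t\in\cdot),\qquad J^*=\sup_\pi J(\pi).$$
The measure $\nu_\pi$ has mass $H$, and the normalized return $J/H$ lies in $[0,1]$. The letters $c,C$ denote positive universal constants, which may change from line to line. We do not optimize them.

### 2.2 DETERMINISTIC POLICY GRADIENT UNDER GAUSSIAN NOISE

Let $\mu$ be a measurable deterministic policy with value function $V^\mu$. Define
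$$U^\mu(y,z)=r(y,z)+\gamma\,\mathbb E[V^\mu(s')\,|\,y,z]\in[0,H],\qquad W^\mu(x,z)=\mathbb E\,U^\mu(x+\sigma\xi,z).$$
Then $Q^\mu(s,a)=W^\mu(x+a,z)$. Differentiating the Gaussian density gives
$$\nabla_aQ^\mu(s,a)=\frac{\mathbb E[U^\mu(x+a+\sigma\xi,z)\,\xi]}{\sigma},\qquad\|\nabla_aQ^\mu\|\le\frac H\sigma,\qquad\|\nabla_a^2Q^\mu\|_{\rm op}\le\frac H{\sigma^2}.\tag{2}$$
We write $G^\mu(s)=\nabla_aQ^\mu(s,a)|_{a=\mu(s)}$ and measure stationarity at $s$ by
$$\Gamma^\mu(s)=\max_{b\in\mathcal A}\langle G^\mu(s),b-\mu(s)\rangle\ge0.$$
The performance difference lemma states that
$$J(\pi)-J(\mu)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[Q^\mu(s_t,a_t)-V^\mu(s_t)].\tag{3}$$

## 3 CONVERGENCE TO THE OPTIMAL POLICY

In this section, we describe the algorithm and then determine its worst-case suboptimality.

### 3.1 ALGORITHM

For a parameterized actor, the natural DPG direction is $\Psi_\theta^{-1}\nabla J(\theta)$, where $\Psi_\theta=\int\nabla_\theta\mu_\theta\nabla_\theta\mu_\theta^Td\nu_\theta$ [Silver et al., 2014]. This direction is the compatible critic weight of Xiong et al. [2022]. When each state has its own parameters, it equals $G^\mu(s)$ at each visited state. Algorithm 1 applies this update on a general state space.

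**Algorithm 1** Natural DPG

1. **Input:** a measurable policy $\mu_0$ with values in $\mathcal A$, and a stepsize $\alpha$.
2. **for** $k=0,\dots,T-1$ **do**
3. $\quad\mu_{k+1}(s)=\Pi_{\mathcal A}\big(\mu_k(s)+\alpha G^{\mu_k}(s)\big)$ for all $s$, where $\Pi_{\mathcal A}$ is the Euclidean projection.
4. **end for**

### 3.2 CONVERGENCE RESULT

The noise enters through the index
$$\lambda=\frac{D^3}{(D+\sigma)^2(D+\min\{\sigma,\tau\})}.$$
We first establish a gradient domination property, proved in Appendix A.

**Lemma 1.** *For every MDP of the form (1), every deterministic policy $\mu$ and every policy $\pi$,*
$$J(\pi)-J(\mu)\le4\int\Gamma^\mu d\nu_\pi+H\epsilon_1,\qquad\epsilon_1:=C\lambda\sqrt H.$$

This gives a guarantee for the last iterate from any initialization. It involves neither the dimension nor a distribution mismatch coefficient.

**Theorem 1.** *For every MDP of the form (1) and every $\mu_0$, Algorithm 1 with $\alpha=\sigma^2/H$ satisfies*
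$$\frac{J^*-J(\mu_T)}H\le\epsilon_1+\epsilon_{\rm opt}(T),\qquad\epsilon_{\rm opt}(T):=\frac{12DH}{\sigma\sqrt T}+\frac{8H}T.$$

The next theorem shows that the term $\epsilon_1$ cannot be improved. We call a run of Algorithm 1 *local to $\mu^\circ$* if $0<\alpha\le\sigma^2/H$ and $\sup_s\|\mu_0(s)-\mu^\circ(s)\|\le D/10$.

**Theorem 2.** *For all $m,D,\sigma,\tau$ and all $H\ge2$, there are an MDP of the form (1) and a policy $\mu^\circ$ such that every run local to $\mu^\circ$ satisfies, for all $k$,*
$$\frac{J^*-J(\mu_k)}H\ge c\min\{1,\lambda\sqrt H\}.$$
*Moreover, $J(\mu_k)\le C\lambda^{-2}$ and $J^*\ge H-C\lambda^{-2}$.*

The proofs are in Appendices C and D. Together they show that the worst-case limiting normalized gap is $\Theta(\min\{1,\lambda\sqrt H\})$. For ordinary Gaussian exploration ($\tau=0$), this gap tends to zero exactly when $\sigma/(DH^{1/4})\to\infty$. It tends to one when $H\to\infty$ and $\sigma/(DH^{1/4})\to0$.

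### 3.3 PROOF SKETCH OF THEOREM 1

Monotone improvement makes $\Gamma^{\mu_k}(s)$ small on average over $k$, at every state. The main work is therefore Lemma 1, which has three steps.

**Step I: Locating the states where local search can fail.** If the slope of $Q^\mu(s,\cdot)$ dominates its curvature on the action ball, then $2\Gamma^\mu(s)$ bounds the advantage of every action. At all other states, the extra loss is at most of the order of the curvature.

**Step II: Showing that these states are rare.** The curvature is of order $\varsigma/\sigma^2$, where $\varsigma$ is the one-step standard deviation of $U^\mu$. Visible noise keeps the state away from critical points of $W^\mu$, which gains a further factor $D/(D+\min\{\sigma,\tau\})$. The expected loss per step is $\mathcal O(\lambda\varsigma)$.

**Step III: Summing along the comparison policy.** The standard deviations are those of the value of $\mu$ along trajectories of $\pi$. We bound their sum in terms of the positive advantages, which Step II bounds in terms of the same sum. Solving this inequality gives $\lambda H^{3/2}$.

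## 4 CONVERGENCE WITH AN ACTION MARGIN

The example behind Theorem 2 uses a competitor whose actions lie on the boundary of $\mathcal A$. We now give the actor slightly more range than its competitor. For $\delta\in(0,1)$, call $\pi$ *$\delta$-interior* if it always chooses $\|a_t\|\le(1-\delta)D$.

### 4.1 CONVERGENCE RESULT

The relevant quantity is now
$$\mathcal E=\Big(1+\frac{\tau^2}{D^2}\Big)\log\Big(1+\frac{\sigma^2}{D^2+\tau^2}\Big).$$
It has the form of the Shannon–Hartley formula, with the visible noise in the role of bandwidth and the exploration noise in the role of power.

**Lemma 2.** *For every MDP of the form (1), every deterministic policy $\mu$ and every $\delta$-interior policy $\pi$,*
$$J(\pi)-J(\mu)\le\int\Gamma^\mu d\nu_\pi+H\epsilon_2,\qquad\epsilon_2:=CH\exp\Big(-c\max\Big\{\frac{\delta^2\mathcal E}m,\ \frac{\delta\min\{\sigma,\tau\}}D\Big\}\Big).$$

**Theorem 3.** *(a) For every MDP of the form (1), every $\mu_0$ and every $\delta$-interior $\pi$, Algorithm 1 with $\alpha=\sigma^2/H$ satisfies*
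$$\frac{J(\pi)-J(\mu_T)}H\le\epsilon_2+\epsilon_{\rm opt}(T).$$

*(b) For all $m,D,\sigma,\tau$, there are an MDP of the form (1), a policy $\mu^\circ$ and a deterministic $\frac12$-interior policy $\pi$ with the following property. For every $\gamma$, every run local to $\mu^\circ$ and every $k$,*
$$J(\mu_k)\le Ce^{C\mathcal E},\qquad J(\pi)\ge H-Ce^{C\mathcal E}.$$

Fix $m$ and $\delta\le1/2$, and let $H\to\infty$. The worst-case limiting normalized gap tends to zero if $\mathcal E\ge Cm\delta^{-2}\log H$, and to one if $\mathcal E\le c\log H$. This gives the last column of the table in Section 1.1. The condition $\min\{\sigma,\tau\}\ge CD\delta^{-1}\log H$ is also sufficient, in every dimension.

### 4.2 NONLINEAR CONTROL AT HIGH FREQUENCY

Consider the control-affine system with time step $h$,
$$z_{t+1}=z_t+h\big(f(z_t)+B(z_t)y_t\big),\qquad\bar x_t\equiv0,\qquad\gamma=1-h.$$
Here $f$ and $B$ are bounded and Lipschitz, the reward $r(z)\in[0,1]$ is Lipschitz, and $z_0$ and $D$ are fixed. The system may be underactuated. Let $J_h^\circ$ be its optimal value **without any noise**.

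**Corollary 1.** *Let $h\to0$, and let $\sigma,\tau$ depend on $h$ so that $h(\sigma^2+\tau^2)\to0$. Suppose that $\sigma h^{1/4}\to\infty$ or that $\mathcal E/\log(1/h)\to\infty$. Then Algorithm 1 with $\alpha=\sigma^2/H$ and $T\ge h^{-2}$ satisfies $h|J(\mu_T)-J_h^\circ|\to0$, uniformly over $\mu_0$.*

For example, $\tau=0$ and $\sigma=Dh^{-1/3}$ suffice, and so do $\sigma=\tau=D\log(1/h)$. The return $J(\mu_T)$ is measured with the noise on. We make no claim about running the same feedback law with the noise removed.

## 5 PARAMETERIZED DPG WITH SAMPLES

Lemmas 1 and 2 hold for every deterministic policy, so they also turn stationarity guarantees into global ones. We show this for a standard projected stochastic gradient method [Ghadimi et al., 2016], with a rollout critic similar to that of Kumar et al. [2020].

### 5.1 ALGORITHM

**Algorithm 2** Projected DPG with rollouts

1. **Input:** $\theta_0\in\Theta$, a stepsize $\alpha$, and a batch size $M$.
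2. **for** $k=0,\dots,T-1$ **do**
3. $\quad$ Draw independent $N,N'$, each equal to $t\ge0$ with probability $(1-\gamma)\gamma^t$. Run $\mu_{\theta_k}$ through time $N+N'$.
4. $\quad$ Form $\frac H\sigma\nabla_\theta\mu_{\theta_k}(s_N)\,\xi_N\sum_{t=N}^{N+N'}r(y_t,z_t)$.
5. $\quad$ Average $M$ independent copies of lines 3–4 to obtain $\hat g_k$. Set $\theta_{k+1}=\Pi_\Theta(\theta_k+\alpha\hat g_k)$.
6. **end for**
7. **Output:** $\hat\theta$, drawn uniformly from $\theta_1,\dots,\theta_T$.

### 5.2 TECHNICAL ASSUMPTIONS

**Assumption 1.** *The set $\Theta$ is convex and compact with diameter $R_\Theta$, and $\mu_\theta(s)\in\mathcal A$ on $\Theta$. The Jacobian $\nabla_\theta\mu_\theta(s)$ has operator norm at most $L_\mu$ and is $L_\psi$-Lipschitz in $\theta$.*

**Assumption 2.** *The comparison policy satisfies $\nu_\pi\le C_\pi\nu_\theta$ for all $\theta\in\Theta$, where $\nu_\theta=\nu_{\mu_\theta}$.*

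In the spirit of Bhandari and Russo [2019], we measure the approximation error by the first-order improvement that the actor cannot express:
$$\kappa=\frac1H\sup_{\theta\in\Theta}\Big(\int\Gamma^{\mu_\theta}d\nu_\theta-\max_{\theta'\in\Theta}\langle\nabla J(\theta),\theta'-\theta\rangle\Big)_+.$$
It is zero for a tabular actor on finitely many states.

### 5.3 CONVERGENCE RESULT

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. Let $L_J=H^2L_\psi/\sigma+3H^3L_\mu^2/\sigma^2$, $v^2=2mH^4L_\mu^2/\sigma^2$ and $\alpha=1/(2L_J)$. Then Algorithm 2 satisfies*
$$\frac{J(\pi)-\mathbb EJ(\hat\theta)}H\le\epsilon_1+4C_\pi\kappa+\frac{16C_\pi R_\Theta}H\Big(\sqrt{\frac{L_JH}T}+\frac v{\sqrt M}\Big).$$
*If $\pi$ is $\delta$-interior, $\epsilon_1$ can be replaced by $\epsilon_2$.*

Thus $\mathcal O(\epsilon^{-4})$ rollouts make the last term at most $\epsilon$. We do not claim that this sample complexity is optimal.

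## 6 CONCLUSION

This paper determines the Gaussian noise that natural DPG with an exact critic needs for global convergence, when nothing is assumed about the shape of the Q-function. For ordinary exploration, the critical level is $DH^{1/4}$. Visible noise lowers it to $DH^{1/6}$, and to $D\sqrt{\log H}$ against policies with a margin in fixed action dimension. It remains open to find the sharp dependence on $m$ and $\delta$ in Theorem 3, and to treat a temporal difference critic that is updated together with the actor.

# Supplementary Materials

In Appendices A, B and D, we rescale so that $D=1$. Norms of matrices and tensors are Hilbert–Schmidt norms unless marked otherwise.

## A PROOF OF LEMMA 1

### A.1 SUPPORTING LEMMAS

Let $\tau_0=\min\{\tau,\sigma/2\}$ if this number is at least one, and let $\tau_0=0$ otherwise. Split $\tau\zeta_t$ into independent Gaussian parts with variances $\tau^2-\tau_0^2$ and $\tau_0^2$. Let $\mathcal G_t$ be generated by everything before time $t$, by $(\bar x_t,z_t)$, and by the first part. Conditionally on $\mathcal G_t$, the coordinate $z_t$ is fixed and $x_t$ is Gaussian with covariance $\tau_0^2I$.

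We therefore fix $z$, write $U,W$ for $U^\mu(\cdot,z),W^\mu(\cdot,z)$, and let $X\sim\mathcal N(\hat x,\tau_0^2I)$ for an arbitrary $\hat x$. Define
$$M_2(x)=\sup_{\|u\|\le1}\|\nabla^2W(x+u)\|_{\rm op},\qquad M_3(x)=\sup_{\|u\|\le1}\|\nabla^3W(x+u)\|.$$

When $\tau_0\ge1$, put
$$q=\frac{\tau_0}{\sqrt{\tau_0^2+\sigma^2}}\le\frac1{\sqrt5},\qquad w(\zeta)=W(\hat x+\tau_0\zeta).$$
Let $U_k$ be the degree-$k$ Hermite component of $\zeta\mapsto U(\hat x+\sqrt{\tau_0^2+\sigma^2}\,\zeta)$. Expectations and $L^2$ norms in $\zeta$ refer to $\mathcal N(0,I)$. For a smooth function $p$, write $S_ip(\zeta)=\sup_{\|u\|\le1/\tau_0}\|\nabla^ip(\zeta+u)\|$.

**Lemma 3.** *Let $\tau_0\ge1$. For every polynomial $p$ and all $i,k\ge0$,*
$$S_ip\le\sum_{j\ge0}\frac{\|\nabla^{i+j}p\|}{\tau_0^j\,j!},\qquad\mathbb E\,S_iU_k\le k^{i/2}e^{\sqrt k}\|U_k\|_2.\tag{4}$$
*Moreover, $w=\sum_kq^kU_k$, and the series converges locally uniformly together with all its derivatives.*

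*Proof.* The first bound is Taylor's formula. The second follows from the first and the Hermite identity
$$\mathbb E\|\nabla^jU_k\|^2=k(k-1)\cdots(k-j+1)\|U_k\|_2^2\le k^j\|U_k\|_2^2.$$
Mehler's formula gives $w=\sum_kq^kU_k$ in $L^2$. Since $\|U_k\|_2\le H$, (4) shows that $\sum_kq^kS_iU_k(\zeta)<\infty$ for almost every $\zeta$. The open balls of radius $1/\tau_0$ around such points cover $\mathbb R^m$, which proves the last claim. □

The next lemma shows that a closed curve is rarely much closer to the origin than its speed.

**Lemma 4.** *Let $F:\mathbb R\to\mathbb R^m$ be smooth and $2\pi$-periodic, and let $\beta>0$. Then*
$$\int_0^{2\pi}\|F'\|\,\mathbf 1\{\|F\|\le\beta\|F'\|\}\le6\beta\int_0^{2\pi}\|F''\|.$$

*Proof.* For $\iota>0$, let $N=(\|F\|^2+\beta^2\|F'\|^2+\iota)^{1/2}$. By the Cauchy–Schwarz inequality,
$$\Big(\frac{\langle F,F'\rangle}N\Big)'=\frac{\|F'\|^2+\langle F,F''\rangle}N-\frac{\langle F,F'\rangle\big(\langle F,F'\rangle+\beta^2\langle F',F''\rangle\big)}{N^3}\ge\frac{\beta^2\|F'\|^4}{N^3}-2\|F''\|.$$
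The left side integrates to zero over a period. Let $\iota\downarrow0$ and use monotone convergence. On the set in the statement, the limit of $\beta^2\|F'\|^4/N^3$ is at least $\|F'\|/(2^{3/2}\beta)$. The claim follows because $2^{5/2}<6$. □

We can now prove the anti-concentration estimate.

**Lemma 5.** *Let $\sigma\ge1$ and $\bar u\in\mathbb R$. Put $\omega=(\mathbb E|U(X+\sigma\xi)-\bar u|^{3/2})^{2/3}$. Then*
$$\mathbb E\big[M_2(X)\,\mathbf 1\{\|\nabla W(X)\|\le3M_2(X)\}\big]\le C\lambda\omega.$$

*Proof.* Suppose first that $\tau_0=0$, so that $\sigma^{-2}\le12\lambda$. For a unit vector $e$ and $v=u/\sigma$ with $\|u\|\le1$,
$$\partial_e^2W(\hat x+u)=\sigma^{-2}\,\mathbb E\Big[\big(U(\hat x+\sigma\xi)-\bar u\big)\,\exp\big(\langle\xi,v\rangle-\tfrac12\|v\|^2\big)\big(\langle\xi-v,e\rangle^2-1\big)\Big].$$
Since $\|v\|\le1$, the weight multiplying $U-\bar u$ has universally bounded $L^3$ norm. Hölder's inequality gives $M_2(\hat x)\le C\omega/\sigma^2$, as required.

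Now suppose that $\tau_0\ge1$, so that $1/(\sigma^2\tau_0)\le12\lambda$. Nelson's theorem states that multiplying the $k$th Hermite component by $2^{-k/2}$ is a contraction from $L^{3/2}$ to $L^2$. Hence
$$\|U_k\|_2\le2^{k/2}\omega\qquad(k\ge1).\tag{5}$$
Using (4), $\sqrt2q\le\sqrt{2/5}$ and $q\le\tau_0/\sigma$, we obtain
$$\mathbb EM_3(X)\le\frac\omega{\tau_0^3}\sum_{k\ge3}(\sqrt2q)^kk^{3/2}e^{\sqrt k}\le\frac{C\omega}{\sigma^3}\le C\lambda\omega.\tag{6}$$

Let $\zeta'$ be an independent copy of $\zeta$, and set $\zeta_\phi=\zeta\cos\phi+\zeta'\sin\phi$. For each $\phi$, the vectors $\zeta_\phi$ and $\partial_\phi\zeta_\phi$ are independent standard Gaussians. Consider the curve $F(\phi)=\nabla w(\zeta_\phi)$.

The function $\phi\mapsto\nabla U_k(\zeta_\phi)$ is a trigonometric polynomial of degree at most $k-1$, and its mean square is $k\|U_k\|_2^2$. Parseval's identity and (5) give
$$\frac1{2\pi}\,\mathbb E\int_0^{2\pi}\|F''\|\le\sum_{k\ge2}q^kk^{5/2}\|U_k\|_2\le Cq^2\omega.$$
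We also have $F'=\nabla^2w(\zeta_\phi)\,\partial_\phi\zeta_\phi$. Projecting on an eigenvector of largest absolute eigenvalue shows that, given $\zeta_\phi$, the event $\|F'\|\ge\|\nabla^2w(\zeta_\phi)\|_{\rm op}$ has probability at least $0.3$. Lemma 4 therefore yields
$$\mathbb E\big[\|\nabla^2w\|_{\rm op}\mathbf 1\{\|\nabla w\|\le\beta\|\nabla^2w\|_{\rm op}\}\big]\le C\beta q^2\omega.$$
Taking $\beta=6/\tau_0$ and returning to $W$, we get
$$\mathbb E\big[\|\nabla^2W(X)\|_{\rm op}\mathbf 1\{\|\nabla W(X)\|\le6\|\nabla^2W(X)\|_{\rm op}\}\big]\le\frac{Cq^2\omega}{\tau_0^3}\le C\lambda\omega.\tag{7}$$

Finally, $M_2\le\|\nabla^2W\|_{\rm op}+M_3$. Considering which of these two terms is larger gives
$$M_2\mathbf 1\{\|\nabla W\|\le3M_2\}\le2M_3+2\|\nabla^2W\|_{\rm op}\mathbf 1\{\|\nabla W\|\le6\|\nabla^2W\|_{\rm op}\}.$$
Combining this with (6) and (7) completes the proof. □

### A.2 PROOF OF LEMMA 1

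Since $J(\pi)-J(\mu)\le H$, the claim is immediate if $\lambda\sqrt H\ge1/8$. We may thus assume that $\lambda\sqrt H<1/8$, which implies $\sigma\ge1$. We may also assume that $J(\pi)\ge J(\mu)$.

**Step I: Locating the states where local search can fail.**

Fix $s=(x,z)$ and $b\in\mathcal A$. Write $a=\mu(s)$, $G=G^\mu(s)$ and $\Gamma=\Gamma^\mu(s)$. Taylor's formula gives
$$Q^\mu(s,b)-V^\mu(s)\le\langle G,b-a\rangle+\tfrac12M_2(x)\|b-a\|^2.\tag{8}$$
The right side is always at most $\Gamma+2M_2(x)$.

Suppose that $\|\nabla W(x)\|>3M_2(x)$. Then $\|G\|>2M_2(x)$, and we put $e=G/\|G\|$. Every $u\in\mathcal A$ satisfies $1-\langle e,u\rangle\ge\|u-e\|^2/2$. Hence
$$\langle G,b-a\rangle\le\Gamma-\tfrac12\|G\|\|b-e\|^2,\qquad\Gamma\ge\tfrac12\|G\|\|a-e\|^2.$$
Since $\frac12\|b-a\|^2\le\|b-e\|^2+\|a-e\|^2$, the right side of (8) is now at most $2\Gamma$. In all cases,
$$Q^\mu(s,b)-V^\mu(s)\le2\Gamma^\mu(s)+2M_2(x)\mathbf 1\{\|\nabla W(x)\|\le3M_2(x)\}.\tag{9}$$

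**Step II: Showing that these states are rare.**

All expectations below are under $\pi$. Define
$$Z_t=U^\mu(y_t,z_t),\quad\bar V_t=\mathbb E[V^\mu(s_t)|\mathcal G_t],\quad A_t=\mathbb E[Z_t|\mathcal G_t]-\bar V_t,\quad\varsigma_t^2={\rm Var}(Z_t|\mathcal G_t).$$
By (3), $J(\pi)-J(\mu)=\sum_t\gamma^t\mathbb EA_t$.

We apply Lemma 5 conditionally on $\mathcal G_t$, with $\bar u=\mathbb E[Z_t|\mathcal G_t]$. Let $v_t=a_t/\sigma$ and $L_t=\exp(-\langle\xi_t,v_t\rangle-\|v_t\|^2/2)$. Weighting by $L_t$ removes the shift $a_t$ from $y_t$, and $\mathbb E[L_t^4|\mathcal G_t]\le e^6$. Hölder's inequality gives
$$\omega^{3/2}=\mathbb E\big[|Z_t-\bar u|^{3/2}L_t\,\big|\,\mathcal G_t\big]\le e^{3/2}\varsigma_t^{3/2}.$$
Together with (9), this shows that
$$A_t\le2\,\mathbb E[\Gamma^\mu(s_t)|\mathcal G_t]+C\lambda\varsigma_t.\tag{10}$$

**Step III: Summing along the comparison policy.**

Let $S=\sum_t\gamma^t\mathbb E(A_t)_+$, which is finite. Since $J(\pi)\ge J(\mu)$, we also have $\sum_t\gamma^t\mathbb E(A_t)_-\le S$.

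The variable $Z_t\in[0,H]$ is a reward in $[0,1]$ plus $\gamma$ times a conditional expectation of $\bar V_{t+1}$. Jensen's inequality gives $\mathbb EZ_t^2\le2H+\gamma\mathbb E\bar V_{t+1}^2$. In addition, $(\bar V_t+A_t)^2\ge\bar V_t^2-2H(A_t)_-$. Therefore
$$\mathbb E\varsigma_t^2\le2H+\gamma\mathbb E\bar V_{t+1}^2-\mathbb E\bar V_t^2+2H\,\mathbb E(A_t)_-.$$
Multiplying by $\gamma^t$ and summing yields $\sum_t\gamma^t\mathbb E\varsigma_t^2\le2H^2+2HS$.

The right side of (10) is nonnegative, so it also bounds $(A_t)_+$. By the Cauchy–Schwarz and Young inequalities,
$$S\le2\int\Gamma^\mu d\nu_\pi+C\lambda\sqrt{H^3+H^2S}\le2\int\Gamma^\mu d\nu_\pi+C\lambda H^{3/2}+C\lambda^2H^2+\frac S2.$$
The lemma follows because $\lambda^2H^2\le\lambda H^{3/2}$ and $J(\pi)-J(\mu)\le S$. □

## B PROOF OF LEMMA 2

### B.1 SUPPORTING LEMMAS

We use two published inequalities for real polynomials $p$ of degree at most $n$ under the standard Gaussian measure.

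- On $\mathbb R$, Freud's inequality gives $\mathbb E|p'|\le C\sqrt n\,\mathbb E|p|$. See equation (2) of Eskenazis and Ivanisvili [2020].
- On $\mathbb R^m$, Proposition 5 of the same paper gives $\mathbb E\|\nabla p\|\le Cn\,\mathbb E|p|$.

**Lemma 6.** *There is a universal $C_1$ such that every vector-valued polynomial $p$ of degree at most $n$ on $\mathbb R^m$ satisfies*
$$\mathbb E\|\nabla p\|\le\Lambda_n\mathbb E\|p\|,\qquad\Lambda_n:=C_1\min\{\sqrt{mn},n\}.$$

*Proof.* Let $p$ be scalar. Freud's inequality on lines parallel to a vector $g$ gives $\mathbb E|\langle\nabla p,g\rangle|\le C\|g\|\sqrt n\,\mathbb E|p|$. Averaging over $g\sim\mathcal N(0,I_m)$ gives the constant $C\sqrt{mn}$. The constant $Cn$ is quoted above.

For vector-valued $p$, apply the scalar bound to $\langle p,g\rangle$, where $g$ is a standard Gaussian in the target space. We have $\mathbb E_g|\langle p,g\rangle|=\sqrt{2/\pi}\,\|p\|$. For a nonzero matrix $K$ with singular values $s_i$, the Cauchy–Schwarz inequality gives
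$$\mathbb E_g\|Kg\|=\mathbb E\Big(\sum_is_i^2g_i^2\Big)^{1/2}\ge\frac{\mathbb E\sum_is_i^2|g_i|}{\|K\|}=\sqrt{2/\pi}\,\|K\|.$$
Taking $K=\nabla p$ proves the claim. □

**Lemma 7.** *In the setting of Appendix A.1, if $\tau_0\ge1$, then $3\,\mathbb EM_2(X)\le\delta\,\mathbb E\|\nabla W(X)\|+\epsilon_2$.*

*Proof.* Let $n\ge0$ be the largest integer with $\Lambda_n\le\delta\tau_0/4$, and let $p=\sum_{k\le n}q^kU_k$. By (4) and repeated use of Lemma 6,
$$\frac3{\tau_0^2}\,\mathbb ES_2p\le\frac{3\Lambda_n}{\tau_0^2}e^{\Lambda_n/\tau_0}\,\mathbb E\|\nabla p\|\le\frac\delta{\tau_0}\,\mathbb E\|\nabla p\|,$$
where we used $\frac34e^{1/4}<1$.

By Lemma 3 and $\|U_k\|_2\le H$, both $\mathbb ES_2(w-p)$ and $\mathbb E\|\nabla(w-p)\|$ are at most
$$H\sum_{k>n}q^kke^{\sqrt k}\le CHq^{(n+1)/2}.$$
Since $M_2(X)\le\tau_0^{-2}S_2w(\zeta)$ and $\nabla W(X)=\tau_0^{-1}\nabla w(\zeta)$, it follows that
$$3\,\mathbb EM_2(X)\le\delta\,\mathbb E\|\nabla W(X)\|+CH\exp\Big(-\frac{n+1}4\log\Big(1+\frac{\sigma^2}{\tau_0^2}\Big)\Big).$$

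It remains to bound the exponent. The choice of $n$ gives $n+1\ge c\max\{\delta^2\tau_0^2/m,\ \delta\tau_0\}$. The logarithm is at least $\log5$, and $\tau_0\ge\min\{\sigma,\tau\}/2$. Finally,
$$\mathcal E\le3\tau_0^2\log(1+\sigma^2/\tau_0^2).$$
If $\tau_0=\tau$, this follows from $1+\tau^2\le2\tau^2$. If $\tau_0=\sigma/2$, it follows from $\mathcal E\le\sigma^2=4\tau_0^2$. These estimates give the stated $\epsilon_2$. □

### B.2 PROOF OF LEMMA 2

If $\|b\|\le1-\delta$, then $\langle G,b-a\rangle\le\Gamma^\mu(s)-\delta\|G\|$. Moreover, $\|G\|\ge\|\nabla W(x)\|-M_2(x)$. Thus (8) gives
$$Q^\mu(s,b)-V^\mu(s)\le\Gamma^\mu(s)+3M_2(x)-\delta\|\nabla W(x)\|.\tag{11}$$
If $\tau_0\ge1$, we substitute (11) into (3) and apply Lemma 7 conditionally on each $\mathcal G_t$.

If $\tau_0=0$, there are two cases. When $\sigma<2$, both entries of the maximum in $\epsilon_2$ are at most $4$, so the claim is trivial for $C$ large. Otherwise $\tau<1$ and $\sigma\ge2$. The second entry is then at most one, and (2) gives
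$$M_2\le\frac H{\sigma^2}\le\frac{2H}{1+\sigma^2}\le2He^{-\mathcal E/2}.$$
The claim again follows from (3) and (11). □

## C PROOFS OF THEOREM 1, THEOREM 3(a) AND COROLLARY 1

### C.1 PROOFS OF THEOREM 1 AND THEOREM 3(a)

Let $\Delta_k(s)=Q^{\mu_k}(s,\mu_{k+1}(s))-V^{\mu_k}(s)$. By (2), $Q^{\mu_k}(s,\cdot)$ is $(1/\alpha)$-smooth. The projection maximizes the corresponding quadratic lower bound. Hence, for every $\beta\in[0,1]$,
$$\Delta_k(s)\ge\max_{b\in\mathcal A}\Big\{\langle G^{\mu_k}(s),b-\mu_k(s)\rangle-\frac{\|b-\mu_k(s)\|^2}{2\alpha}\Big\}\ge\beta\,\Gamma^{\mu_k}(s)-\frac{2\beta^2D^2}\alpha.$$
In particular, $\Delta_k\ge0$ everywhere. The performance difference identity started at $s$ then gives $V^{\mu_{k+1}}(s)-V^{\mu_k}(s)\ge\Delta_k(s)$. So $J(\mu_k)$ is nondecreasing and $\sum_k\Delta_k(s)\le H$.

Choosing $\beta=\min\{1,\sqrt{\alpha H/(2D^2T)}\}$, we obtain for every $s$
$$\frac1T\sum_{k<T}\Gamma^{\mu_k}(s)\le\frac H{\beta T}+\frac{2\beta D^2}\alpha\le\sqrt{\frac{8D^2H}{\alpha T}}+\frac{2H}T\le\frac{\epsilon_{\rm opt}(T)}4.$$
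Now average Lemma 1, or Lemma 2, over $k<T$. The measure $\nu_\pi$ has mass $H$ and does not depend on $k$, and $J(\mu_T)\ge J(\mu_k)$. This proves Theorem 3(a). Taking the supremum over $\pi$ proves Theorem 1. □

### C.2 PROOF OF COROLLARY 1

Run the noisy system with adapted actions $a_t\in\mathcal A$, and the noise-free system with adapted actions $a_t'\in\mathcal A$, where $\|a_t-a_t'\|\le\delta D$. Let $e_t$ be the mean squared distance between their states. The noise at time $t$ is centered and independent of both current $z$-coordinates. Hence
$$e_{t+1}\le(1+Kh)e_t+Kh\big(\delta^2+h(\sigma^2+\tau^2)\big),$$
where $K$ depends only on $f,B,m,D$. It follows that $e_t\le e^{Kht}(\delta^2+h(\sigma^2+\tau^2))$.

For any fixed $t_0$, the times $t\ge t_0/h$ carry normalized discount weight at most $e^{-t_0}$. Since $r$ is bounded and Lipschitz, the two normalized returns differ by $o(1)$ as $h,\delta\to0$, uniformly over the actions.

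Taking $a_t'=a_t$ to be the actions of $\mu_T$ gives $hJ(\mu_T)\le hJ_h^\circ+o(1)$.

For the reverse inequality, let $(a_t')$ be a noise-free control sequence with value at least $J_h^\circ-1$, and let $\pi$ play $(1-\delta)a_t'$. Then $hJ(\pi)\ge hJ_h^\circ-o(1)$ whenever $\delta\to0$.

- If $\sigma h^{1/4}\to\infty$, take $\delta=0$ and apply Theorem 1, in which $\epsilon_1\to0$.
- If $\mathcal E/\log(1/h)\to\infty$, take $\delta=(\log(1/h)/\mathcal E)^{1/4}$ and apply Theorem 3(a), in which $\epsilon_2\to0$.

In both cases $\sigma\to\infty$, using $\mathcal E\le\sigma^2/D^2$ in the second. Thus $\epsilon_{\rm opt}(T)\le12D/\sigma+8h\to0$. □

## D PROOFS OF THEOREM 2 AND THEOREM 3(b)

### D.1 SUPPORTING LEMMA

Both lower bounds turn a small one-step loss into the drift of a random walk. Let $f:\mathbb R\to\mathbb R$ be bounded and measurable, and let $g(y)=\mathbb Ef(y+\sigma\xi)$ for a scalar standard Gaussian $\xi$. A *trap* assigns measurably to each $x\in\mathbb R$ a closed interval $I(x)$ of one of three types:

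1. $I(x)=[-1,1]$.
2. $I(x)=[-1,-l]$, where $l\in[1/4,3/4]$ and $g'(x-l)=0$.
3. $I(x)\subset[-2/3,2/3]$ has length at least $1/5$, and $g'(x+\cdot)$ vanishes at both endpoints.

**Lemma 8.** *Let $I$ be a trap, let $b:\mathbb R\to[-1,1]$ be measurable, and let $X\sim\mathcal N(0,\tau^2)$. Suppose that*
$$\mathbb E\,g(X+b(X))-\mathbb E\max_{a\in I(X)}g(X+a)\ge\Delta>0,\tag{12}$$
*and set $\eta=\Delta/(4\|f\|_\infty)$. Let $\pi$ play $b(x_1)e_1$, where $x_1$ is the first coordinate of $x$. There are an MDP and a policy $\mu^\circ$, neither depending on $\gamma$, such that every run local to $\mu^\circ$ satisfies*
$$J(\mu_k)\le2\eta^{-2},\qquad J(\pi)\ge H-1-2\eta^{-2}.$$
*If $H\ge2$, it also satisfies $J(\pi)-J(\mu_k)\ge cH\min\{1,\eta\sqrt H\}$.*

*Proof.* Let $\beta$ be the average of the two expectations in (12), and put $\tilde f=(f-\beta)/(2\|f\|_\infty)\in[-1,1]$. Take $\mathcal Z=\mathbb Z$, $z_0=0$, $\bar x_t\equiv0$ and $r=\mathbf 1\{z>0\}$. Given $y$, the coordinate $z$ moves to $z\pm1$ with probabilities $(1\pm\tilde f(y_1))/2$. Let $\mu^\circ(s)$ be the midpoint of $I(x_1)$ times $e_1$.

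We claim that every iterate has its first coordinate in $I(x_1)$, and that its remaining coordinates have norm at most $1/10$. This holds for $\mu_0$.

For any $\mu$, the function $Q^\mu(s,a)$ is affine in $g(x_1+a_1)$, with coefficients depending only on $\mu$ and $z$. The gradient step therefore changes only $a_1$, and it fixes the critical points of $g(x_1+\cdot)$. It is nondecreasing in $a_1$ by (2) and $\alpha\le\sigma^2/H$. The projection does not increase the norm of the remaining coordinates. We check the three types.

- For type 1, there is nothing more to prove.
- For type 2, the step preserves $a_1\le-l$. An active projection returns a unit vector whose first coordinate lies in $[-1,-0.99]$.
- For type 3, the step preserves the interval and the projection is inactive.

This proves the claim.

At each time, $x$ is a fresh Gaussian vector. So the conditional drift of $z_t$ is at most $-\eta$ under every $\mu_k$, and at least $\eta$ under $\pi$. By coupling, it suffices to compare walks with independent $\pm1$ steps of means $-\eta$ and $\eta$. Hoeffding's inequality bounds both $\mathbb P_{-\eta}(z_t>0)$ and $\mathbb P_\eta(z_t\le0)$ by $e^{-t\eta^2/2}$. Summing over $t$ gives the first two bounds.

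For the last bound, let $d_t(\eta)=\mathbb P_\eta(z_t>0)-\mathbb P_{-\eta}(z_t>0)\ge0$. For $t=2j+1$, differentiating the binomial tail gives
$$d_t'(\eta)=t\binom{2j}j4^{-j}(1-\eta^2)^j.$$
This is nonnegative, and it is at least $c\sqrt t$ when $\eta\le t^{-1/2}$. Hence $d_t(\eta)\ge c\min\{1,\eta\sqrt t\}$. For $H\ge2$, there are at least $H/2$ odd times in $[H,3H]$, and each has $\gamma^t\ge1/64$. Summing over them completes the proof. □

### D.2 PROOF OF THEOREM 3(b)

By Lemma 8, it suffices to establish (12) with $\Delta=1$, $|b|\le1/2$ and $\|f\|_\infty\le2e^{C\mathcal E}$. Write $B=1+\tau^2$, so that $\mathcal E=B\log(1+\sigma^2/B)$.

**Step I: A profile with high and low peaks.**

Let $\psi(u)=\cos u+\frac12\cos2u$. It equals $3/2$ at multiples of $2\pi$. On $[2\pi/3,4\pi/3]$ it is at most $-1/2$, and its derivative vanishes at both endpoints.

Call $x$ *good* if $g=\psi\circ u$ on $[x-1,x+1]$ for a smooth function $u$ with $2\pi\le|u'|\le10$. For a good $x$, the image of $[x-\frac12,x+\frac12]$ under $u$ contains both an even and an odd multiple of $\pi$.

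Choose $b(x)\in[-\frac12,\frac12]$ so that $u(x+b(x))$ is the smallest such even multiple. Let $I(x)$ consist of those $a\in[-1,1]$ for which $u(x+a)$ is within $\pi/3$ of the smallest such odd multiple. This interval is of type 3, and
$$g(x+b(x))-\max_{a\in I(x)}g(x+a)\ge2.\tag{13}$$
For all other $x$, set $b(x)=0$ and $I(x)=[-1,1]$.

**Step II: The case $\sigma^2\le B$.**

Take $f(y)=e^{2\pi^2\sigma^2}\cos2\pi y+\frac12e^{8\pi^2\sigma^2}\cos4\pi y$. Then $g(y)=\psi(2\pi y)$, so every $x$ is good. In this case $\mathcal E\ge\sigma^2\log2$, and hence $\|f\|_\infty\le2e^{C\mathcal E}$.

**Step III: The case $\sigma^2>B$.**

Set $R=1200\lceil B\rceil$, $n=8R$ and $A=\sqrt{1+\sigma^2/B}>\sqrt2$. With $T_j$ denoting the Chebyshev polynomials, define
$$v(y)=A\sin\frac y{AR},\qquad g(y)=T_n(v(y))+\tfrac12T_{2n}(v(y)).$$
For $|y|\le R/2$, we have $|v|\le1/2$ and $g=\psi(u)$ with $u=n\arccos v$. On this range,
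$$2\pi<8\cos\tfrac12\le|u'|\le16/\sqrt3<10.$$
So every $x$ with $|x|\le R/2-1$ is good.

For all $y$, we have $|v(y)|\le|y|/R$ and $|T_j(v)|\le\max\{1,2|v|\}^j\le e^{2j|v|}$. Hence $|g(y)|\le\frac32e^{32|y|}$. By (13), the left side of (12) is at least
$$2-5\,\mathbb E\big[e^{32(|X|+1)}\mathbf 1\{|X|+1>R/2\}\big]\ge2-5e^{-R/2}\,\mathbb Ee^{33(|X|+1)}\ge2-10e^{33+545\tau^2-600B}\ge1.$$

It remains to construct $f$. The function $g$ is a trigonometric polynomial with frequencies at most $16/A$ in absolute value. The recurrence $T_{j+1}=2vT_j-T_{j-1}$ shows that the absolute Fourier coefficients of $T_j\circ v$ sum to at most $(3A)^j$.

Define $f$ by multiplying the coefficient of $g$ at each frequency $\vartheta$ by $e^{\sigma^2\vartheta^2/2}$. Then $g(y)=\mathbb Ef(y+\sigma\xi)$, and
$$\|f\|_\infty\le2(3A)^{2n}e^{128\sigma^2/A^2}\le2A^{10n}e^{128\mathcal E}\le2e^{C\mathcal E}.$$
Here we used $3\le A^4$, $n\le19200B$, and $\sigma^2/A^2\le\mathcal E$. The last inequality is $l/(1+l)\le\log(1+l)$ with $l=\sigma^2/B$. □

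### D.3 PROOF OF THEOREM 2

By Lemma 8, it suffices to find a trap with $\eta\ge c\lambda$. If $\sigma<1$, then $\mathcal E\le1$, and Appendix D.2 gives $\eta\ge c\ge c\lambda$.

Let $\sigma\ge1$, and take
$$f(y)=-e^{1/2}\cos\frac{y+1/2}\sigma,\qquad g(y)=-\cos\frac{y+1/2}\sigma.$$
Call $x$ *special* if $x=2\pi\sigma j+u$ with $j\in\mathbb Z$ and $|u|\le1/4$. For such $x$, set $I(x)=[-1,-u-\frac12]$, which is of type 2, and set $b(x)=1$. Then
$$g(x+1)-\max_{a\in I(x)}g(x+a)\ge\cos\frac3{4\sigma}-\cos\frac5{4\sigma}\ge\frac{0.4}{\sigma^2}.$$
For all other $x$, set $I(x)=[-1,1]$ and let $b(x)$ be the smallest maximizer of $g(x+\cdot)$ on $[-1,1]$. These points contribute zero to (12).

We bound the probability that $X$ is special in two ways. First, it is at least $\mathbb P(|X|\le1/4)\ge c/(1+\tau)$.

Second, $X$ has the law of a difference of two independent, identically distributed Gaussians. Divide the circle $\mathbb R/2\pi\sigma\mathbb Z$ into $\lceil8\pi\sigma\rceil$ equal arcs. The two Gaussians fall in the same arc with probability at least $1/\lceil8\pi\sigma\rceil$, and their difference is then special.

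So the probability is at least $c/(1+\min\{\sigma,\tau\})$. This gives $\Delta\ge c\lambda$ and hence $\eta\ge c\lambda$. □

## E PROOF OF THEOREM 4

**Step I: Smoothness and the gradient estimator.**

Let $d=L_\mu\|\theta-\theta'\|$. The transition kernels of $\mu_\theta$ and $\mu_{\theta'}$ differ by at most $d/\sigma$ in $L^1$, so $\|\nu_\theta-\nu_{\theta'}\|_1\le H^2d/\sigma$. Together with (2) and (3), this gives
$$\nabla J(\theta)=\int\nabla_\theta\mu_\theta\,G^{\mu_\theta}d\nu_\theta,\qquad\|V^{\mu_\theta}-V^{\mu_{\theta'}}\|_\infty\le\frac{H^2d}\sigma.$$
By (2), we then have $\|G^{\mu_\theta}-G^{\mu_{\theta'}}\|_\infty\le(H+H^2)d/\sigma^2$. Changing the three factors of the integral one at a time shows that $\nabla J$ is $L_J$-Lipschitz.

In Algorithm 2, the state $s_N$ has law $\nu_\theta/H$. Given $s_N$ and $\xi_N$, the sum of rewards has mean $U^{\mu_\theta}(y_N,z_N)$. So $\hat g_k$ is unbiased by (2). The sum is at most $N'+1$, which is independent of $\xi_N$ and has second moment at most $2H^2$. Therefore $e_k=\hat g_k-\nabla J(\theta_k)$ satisfies $\mathbb E\|e_k\|^2\le v^2/M$.

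**Step II: Stationarity.**

Let $d_k=\theta_{k+1}-\theta_k$. The projection satisfies
$$\langle\hat g_k-2L_Jd_k,\ \theta-\theta_{k+1}\rangle\le0\qquad\text{for all }\theta\in\Theta.\tag{14}$$
Taking $\theta=\theta_k$ and using smoothness gives
$$J(\theta_{k+1})-J(\theta_k)\ge L_J\|d_k\|^2-\frac{\|e_k\|^2}{2L_J}.$$
Hence $\frac1T\sum_kL_J^2\,\mathbb E\|d_k\|^2\le L_JH/T+v^2/(2M)$.

Inequality (14) also gives $\langle\nabla J(\theta_{k+1}),\theta-\theta_{k+1}\rangle\le R_\Theta(3L_J\|d_k\|+\|e_k\|)$ for all $\theta\in\Theta$. Averaging over $k$, we obtain
$$\mathbb E\max_{\theta\in\Theta}\langle\nabla J(\hat\theta),\theta-\hat\theta\rangle\le4R_\Theta\Big(\sqrt{\frac{L_JH}T}+\frac v{\sqrt M}\Big).$$

**Step III: From stationarity to global performance.**

Assumption 2 and the definition of $\kappa$ give
$$\int\Gamma^{\mu_{\hat\theta}}d\nu_\pi\le C_\pi\Big(H\kappa+\max_{\theta\in\Theta}\langle\nabla J(\hat\theta),\theta-\hat\theta\rangle\Big).$$
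Substituting this into Lemma 1, or into Lemma 2 when $\pi$ is $\delta$-interior, and taking expectations completes the proof. □
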